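\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\states}{\mathsf{S}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\maybe}{\states^{?}}
\newcommand{\zero}{\states^{0}}
\newcommand{\mtrans}{\trans^{?}}
\newcommand{\lp}{\mathcal{L}}
\newcommand{\mdptext}{\textnormal{\textsc{Mdp}}}
\newcommand{\lptext}{\textnormal{\textsc{Lp}}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator{\en}{en}
\DeclareMathOperator{\st}{state}

\title{A short proof of the correspondence between\\
schedulers and bases in reachability problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum and minimum reachability probabilities in a finite Markov decision
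process can be computed exactly by starting the simplex method from a basis
that encodes a candidate scheduler. Giro proved this method correct. Once the
target states and the states of optimal value zero are removed, a Markovian
non-randomized scheduler that reaches the target with positive probability
from every remaining state yields a dual feasible basis, and an optimal
scheduler yields a basis that is also feasible. In this paper we give a
simpler proof of his theorem. We make two substitutions in the elementary
inequality saying that reachability probabilities are the least non-negative
solution of their equations. No graph argument, matrix power, block inversion
or duality theorem is needed. The proof is self-contained: it also
establishes the linear-programming characterization of the probabilities and
the existence of an optimal scheduler, which the original proof imports.
\end{abstract}

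\section{Introduction}

Many verification questions about a finite Markov decision process (\mdptext)
come down to the maximum or minimum probability of reaching a set of target
states~\cite{BdA95,FKNP11}. Tools commonly work in floating point, and so they
deliver an approximate value together with a scheduler that appears to be
optimal. Giro~\cite{Giro12,Giro14} showed how to get exact values from such a
scheduler: it is translated into a basis of the associated linear programming
(\lptext) problem, and an exact simplex solver is started from there.

The correctness theorem for this method~\cite[Theorem~2]{Giro12} makes three
claims. Any value returned is correct. A value is returned whenever the
scheduler is \emph{apt}, that is, whenever it reaches the target with positive
probability from every state whose optimal value is positive. Finally, if the
scheduler is optimal then its basis is feasible and dual feasible, so the
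solver has no pivot to perform.

We give a short proof of all three claims, for maximum and minimum
probabilities. It rests on a familiar fact: the vector $p$ of reachability
probabilities under a scheduler is the least non-negative function that is $1$
on the target and, elsewhere, does not increase in expectation along a step.
Aptness says that $p$ is \emph{strictly} positive on the states occurring in
the \lptext\ problem. Take any $d$ that is supported on these states and, from
them, does not increase in expectation. For small $\varepsilon>0$ the function
$p+\varepsilon d$ is still non-negative, so it competes with $p$. As $p$ is
least, $d\geq 0$. This one step shows that the basis is non-singular, that its
reduced costs are non-negative, and that no feasible solution improves on the
optimal probabilities. Feasibility comes from a second competitor, obtained by
adding a constant to the probabilities of a neighbouring scheduler.

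The link between schedulers and bases goes back to d'Epenoux~\cite{dEp63} for
discounted \mdptext s. Undiscounted versions appear in Kallenberg's
monograph~\cite{Kal83} and, for stochastic shortest paths, in the work of
Guillot and Stauffer~\cite{GS17}. The shortest argument we know from this
literature shows that a substochastic matrix $C$ has powers tending to zero,
and then expands $(I-C)^{-1}$ as a series. That argument covers only part of
the theorem, and our proof dispenses with it. The results proved here are
known; our contribution is the route to them.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:method} recalls
the method and proves it correct. Section~\ref{sec:discussion} compares the
proof with the existing ones and identifies the ideas that it borrows.

\section{Preliminaries}
\label{sec:prelim}

The setting is that of~\cite{Giro12}. We use a sign $\sigma$ to treat maximum
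and minimum probabilities together.

\subsection{Markov decision processes}

\begin{definition}
An \mdptext\ consists of a finite set $\states$ of \emph{states} and a finite
set $\trans$ of \emph{transitions}. A transition $\mu$ has a source
$\st(\mu)\in\states$ and a probability distribution $t\mapsto\mu(t)$ on
$\states$. The set $\en(s)$ of transitions with source $s$ is required to be
non-empty. A \emph{scheduler} is a map $\eta$ choosing some
$\eta(s)\in\en(s)$ for each state $s$.
\end{definition}

Thus schedulers are Markovian and non-randomized, as in~\cite{Giro12}, and
there are finitely many of them. For $f\colon\states\to\mathbb{R}$ we write
$\mu\cdot f=\sum_{t\in\states}\mu(t)f(t)$. Inequalities between functions or
vectors are meant componentwise.

Fix a set $U\subseteq\states$ of \emph{target} states. Consider the Markov
chain that moves from each state $s$ according to $\eta(s)$. Let $p^\eta(s)$
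be the probability that it visits $U$ when started in $s$, and let
$p^\eta_k(s)$ be the probability that it does so within $k$ steps. These
functions equal $1$ on $U$, and $p^\eta_k$ increases to $p^\eta$. Splitting
paths according to their first step gives
\begin{equation}
\label{eq:step}
 p^\eta_0(s)=0, \qquad p^\eta_{k+1}(s)=\eta(s)\cdot p^\eta_k
 \qquad\text{for } s\notin U,
\end{equation}
and hence, in the limit,
\begin{equation}
\label{eq:harmonic}
 p^\eta(s)=\eta(s)\cdot p^\eta \qquad\text{for } s\notin U.
\end{equation}

For maximum probabilities we put $\sigma=1$ and $p^*(s)=\max_\eta p^\eta(s)$.
For minimum probabilities we put $\sigma=-1$ and
$p^*(s)=\min_\eta p^\eta(s)$. A scheduler is \emph{optimal} if $p^\eta=p^*$.

\subsection{Linear programming}
\label{subsec:lp}

Consider the problem of minimizing $\vec c\vec x$ subject to $G\vec x=\vec h$
and $\vec x\geq\vec 0$, where $G$ has $m$ rows. A vector meeting the
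constraints is a \emph{feasible} solution. A \emph{basis} $B$ is a set of $m$
linearly independent columns of $G$; we also write $B$ for the square matrix
they form, and $\vec x^B$ for the corresponding part of a vector $\vec x$. The
solution \emph{induced} by $B$ is the unique solution of $G\vec x=\vec h$ that
vanishes outside $B$. The basis is \emph{feasible} if this solution is
non-negative. It is \emph{dual feasible} if, for each column $G_j$ outside
$B$, the \emph{reduced cost} $c_j-\vec c^B B^{-1}G_j$ is non-negative.

The simplex solver is a subroutine, and we assume its usual specification. It
receives a problem and a set of $m$ columns, and reports an error if these
columns are dependent. Otherwise, provided that the problem has an optimal
solution, it terminates and returns one. It performs no pivot when the
starting basis is both feasible and dual feasible.

\subsection{Linear programming for Markov decision processes}

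Let $\zero=\{s\mid p^*(s)=0\}$ and
$\maybe=\states\setminus(U\cup\zero)$. We assume $\maybe\neq\emptyset$, since
otherwise there is nothing to compute. Let $\mtrans$ be the set of transitions
with source in $\maybe$, and let $m=|\mtrans|$.

The problem $\lp$ has a variable $x_s$ for each $s\in\maybe$ and a slack
variable $x_\mu$ for each $\mu\in\mtrans$. It asks to minimize
$\vec c\vec x=\sigma\sum_{s\in\maybe}x_s$ subject to $\vec x\geq\vec 0$ and
\begin{equation}
\label{eq:row}
 x_\mu=\sigma\Bigl(x_{\st(\mu)}-\sum_{t\in\maybe}\mu(t)\,x_t
        -\sum_{t\in U}\mu(t)\Bigr)
 \qquad\text{for all }\mu\in\mtrans .
\end{equation}
In matrix form these equations are $G\vec x=\sigma\vec b$ with
$G=(\sigma A\mid I)$. Here $b_\mu=-\sum_{t\in U}\mu(t)$, and $A_{\mu,t}$ is
$\mu(t)-1$ if $t=\st(\mu)$ and $\mu(t)$ otherwise. For $\sigma=\pm1$ we obtain
the two problems of~\cite{Giro12}. We make no assumption on how their
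solutions relate to $p^*$.

\section{The method and its correctness}
\label{sec:method}

A scheduler $\eta$ is \emph{apt} if $p^\eta(s)>0$ for all $s\in\maybe$. Since
$p^*$ is positive on $\maybe$, optimal schedulers are apt, and for minimum
probabilities all schedulers are apt. To any $\eta$ we associate the set of
columns
\[
 B_\eta=\maybe\;\cup\;\bigl(\mtrans\setminus\{\eta(s)\mid s\in\maybe\}\bigr).
\]
It has exactly $m$ elements. The columns left out are the slacks of the
transitions chosen by $\eta$.

\begin{algo}[Giro]
\label{alg:main}
Obtain the set $\maybe$ and a candidate scheduler $\eta$ from a model checker.
Run an exact simplex solver on $\lp$, starting from $B_\eta$. If the solver
finds $B_\eta$ singular, report that $\eta$ is not apt. Otherwise return the
solution that it computes.
\end{algo}

Rational transition probabilities are needed to run the solver in exact
arithmetic, but play no role in the proof. The following statement
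is~\cite[Theorem~2]{Giro12}, together with the dual feasibility of all apt
schedulers~\cite[Theorem~4]{Giro12}.

\begin{theorem}
\label{thm:main}
For both maximum and minimum probabilities:
\begin{enumerate}
\item If Algorithm~\ref{alg:main} returns $\vec x$, then $x_s=p^*(s)$ for all
      $s\in\maybe$.
\item If $\eta$ is apt, then $B_\eta$ is a dual feasible basis, and the
      algorithm returns the optimal solution of $\lp$.
\item If $\eta$ is optimal, then $B_\eta$ is both feasible and dual feasible,
      and so the solver performs no pivot.
\end{enumerate}
\end{theorem}

We prove the theorem at the end of this section. The first lemma is the
classical minimality of reachability probabilities, and it contains the only
induction in the paper.

\begin{lemma}
\label{lem:least}
Let $\eta$ be a scheduler, $R\subseteq\states\setminus U$ and
$f\colon\states\to[0,\infty)$. If $f\geq p^\eta$ outside $R$, and
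$f(s)\geq\eta(s)\cdot f$ for all $s\in R$, then $f\geq p^\eta$ everywhere.
\end{lemma}
\begin{proof}
We show $p^\eta_k\leq f$ by induction on $k$. Outside $R$ we have
$p^\eta_k\leq p^\eta\leq f$. For $s\in R$, equation~\eqref{eq:step} gives
$p^\eta_0(s)=0\leq f(s)$ and
$p^\eta_{k+1}(s)=\eta(s)\cdot p^\eta_k\leq\eta(s)\cdot f\leq f(s)$.
Now let $k\to\infty$.
\end{proof}

The next two lemmata are the two substitutions for $f$.

\begin{lemma}
\label{lem:perturb}
Let $\eta$ be apt. If $G\vec z=\vec 0$ and $z_{\eta(s)}\geq0$ for all
$s\in\maybe$, then $\sigma z_s\geq0$ for all $s\in\maybe$.
\end{lemma}
\begin{proof}
Put $d(s)=\sigma z_s$ on $\maybe$ and $d=0$ elsewhere. For $s\in\maybe$, row
$\eta(s)$ of $G\vec z=\vec 0$ reads $d(s)-\eta(s)\cdot d=z_{\eta(s)}\geq0$.
As $p^\eta$ is positive on the finite set $\maybe$, there is $\varepsilon>0$
such that
\[ f=p^\eta+\varepsilon d \]
is non-negative. Outside $\maybe$ we have $f=p^\eta$, and on $\maybe$ we have
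$f(s)\geq\eta(s)\cdot f$ by~\eqref{eq:harmonic}. Lemma~\ref{lem:least} with
$R=\maybe$ gives $f\geq p^\eta$, that is, $d\geq0$.
\end{proof}

\begin{lemma}
\label{lem:switch}
Let $\eta$ and $\theta$ be schedulers that agree except possibly at a state
$s\notin U$.
\begin{enumerate}
\item[(a)] If $\delta\geq0$ and $p^\eta(s)\leq p^\theta(s)+\delta$, then
           $p^\eta\leq p^\theta+\delta$ everywhere.
\item[(b)] If $\sigma p^\eta(s)\geq\sigma p^\theta(s)$, then
           $\sigma\bigl(p^\eta(s)-\theta(s)\cdot p^\eta\bigr)\geq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $R=\states\setminus(U\cup\{s\})$ and
\[ f=p^\theta+\delta . \]
Then $f\geq p^\eta$ at $s$ and on $U$. For $t\in R$ we have
$\eta(t)=\theta(t)$, and so $\eta(t)\cdot f=f(t)$ by~\eqref{eq:harmonic}.
Hence Lemma~\ref{lem:least} applies.

(b) Let $\delta=\sigma(p^\eta(s)-p^\theta(s))\geq0$. Part~(a), with $\eta$ and
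$\theta$ exchanged if $\sigma=-1$, gives $\sigma(p^\eta-p^\theta)\leq\delta$
everywhere. Averaging with respect to $\theta(s)$ and
using~\eqref{eq:harmonic} for $\theta$, we get
\[
 \sigma\bigl(\theta(s)\cdot p^\eta-p^\theta(s)\bigr)\;\leq\;\delta
 \;=\;\sigma\bigl(p^\eta(s)-p^\theta(s)\bigr).
\]
Cancelling $p^\theta(s)$ gives the claim.
\end{proof}

The next fact is part of the background assumed in~\cite{Giro12}. We include
a proof because it is now immediate. We write $\eta[s\mapsto\mu]$ for the
scheduler that chooses $\mu$ at $s$ and follows $\eta$ elsewhere.

\begin{lemma}
\label{lem:exists}
There is an optimal scheduler.
\end{lemma}
\begin{proof}
For the maximum, choose $\eta$ maximizing $\sum_{t\in\states}p^\eta(t)$. Let
$s\notin U$, $\mu\in\en(s)$ and $\theta=\eta[s\mapsto\mu]$. We cannot have
$p^\theta(s)>p^\eta(s)$, since then Lemma~\ref{lem:switch}(a) with $\delta=0$
would give $\theta$ a larger sum. So $p^\eta(s)\geq\mu\cdot p^\eta$ by
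Lemma~\ref{lem:switch}(b). Hence Lemma~\ref{lem:least} applies to any
scheduler $\eta'$ with $f=p^\eta$ and $R=\states\setminus U$, and gives
$p^\eta\geq p^{\eta'}$.

For the minimum, choose for each $s$ a scheduler $\theta_s$ with
$p^{\theta_s}(s)=p^*(s)$, and put $\eta(s)=\theta_s(s)$. For $s\notin U$ we
have $p^*(s)=\eta(s)\cdot p^{\theta_s}\geq\eta(s)\cdot p^*$.
Lemma~\ref{lem:least} with $f=p^*$ and $R=\states\setminus U$ gives
$p^*\geq p^\eta$.
\end{proof}

\begin{theorem}
\label{thm:dual}
If $\eta$ is apt, then $B_\eta$ is a basis, and it is dual feasible.
\end{theorem}
\begin{proof}
Suppose that $G\vec z=\vec 0$ and that $\vec z$ vanishes outside $B_\eta$.
Lemma~\ref{lem:perturb} applies to both $\vec z$ and $-\vec z$, so $z_s=0$ for
all $s\in\maybe$. Row $\mu$ then reads $z_\mu=0$. Thus the $m$ columns of
$B=B_\eta$ are independent.

Given a column $j\notin B$, define $\vec z$ by $z_j=1$,
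$\vec z^B=-B^{-1}G_j$, and zero elsewhere. Then $G\vec z=\vec 0$, and $\vec z$
is non-negative outside $B$. By Lemma~\ref{lem:perturb},
\[
 c_j-\vec c^B B^{-1}G_j=\vec c\vec z=\sum_{s\in\maybe}\sigma z_s\geq0 .
 \qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:primal}
If $\eta$ is optimal, then the solution $\vec x^*$ induced by $B_\eta$ is
feasible and satisfies $x^*_s=p^*(s)$ for all $s\in\maybe$. Moreover,
$\vec x^*$ is the only optimal solution of $\lp$.
\end{theorem}
\begin{proof}
As $\eta$ is apt, $B_\eta$ is a basis by Theorem~\ref{thm:dual}. For
$s\in\maybe$ and $\mu\in\en(s)$, define
\[
 x^*_s=p^\eta(s), \qquad
 x^*_\mu=\sigma\bigl(p^\eta(s)-\mu\cdot p^\eta\bigr).
\]
Since $p^\eta=p^*$ is $1$ on $U$ and $0$ on $\zero$, this vector
satisfies~\eqref{eq:row}. By~\eqref{eq:harmonic} we have $x^*_{\eta(s)}=0$, so
it is the solution induced by $B_\eta$. Because $\eta$ is optimal,
Lemma~\ref{lem:switch}(b) applies with $\theta=\eta[s\mapsto\mu]$ and gives
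$x^*_\mu\geq0$. Hence $\vec x^*$ is feasible.

If $\vec x$ is any feasible solution, then $\vec z=\vec x-\vec x^*$ satisfies
$G\vec z=\vec 0$ and $z_{\eta(s)}=x_{\eta(s)}\geq0$. By
Lemma~\ref{lem:perturb}, every term of
$\vec c\vec x-\vec c\vec x^*=\sum_{s\in\maybe}\sigma z_s$ is non-negative. So
$\vec x^*$ is optimal. If $\vec x$ is optimal too, then every term vanishes,
and $\vec x=\vec x^*$ by~\eqref{eq:row}.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:main})]
By Lemma~\ref{lem:exists} and Theorem~\ref{thm:primal}, the problem $\lp$ has
exactly one optimal solution, and its state components are the values
$p^*(s)$. This is the only vector that the solver can return, which proves the
first claim. If $\eta$ is apt, then $B_\eta$ is a dual feasible basis by
Theorem~\ref{thm:dual}, so the solver reports no error and returns that
vector. If $\eta$ is optimal, then it is apt, and $B_\eta$ is also feasible by
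Theorem~\ref{thm:primal}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\noindent\textbf{Comparison with the original proof.}~Let $C$ be the matrix of
transition probabilities of $\eta$ restricted to $\maybe$. In~\cite{Giro12},
non-singularity comes from an induction on path lengths that bounds the entries of
$C^k\vec x$. Dual feasibility takes a separate argument. The basis is permuted
and inverted by blocks, the reduced costs are transferred to the \lptext\
problem of a Markov chain, and a contradiction is drawn from the existence of
a dual feasible optimal basis for that problem. Here both properties are read
off from Lemma~\ref{lem:perturb}. The original proof also cites the optimality
equations, the existence of optimal schedulers and the \lptext\
characterization of $p^*$. We cite none of these.

\medskip
\noindent\textbf{Comparison with the transience argument.}~The original proof
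can be shortened with standard tools. Aptness gives a path out of $\maybe$
from each state. It follows that some power of $C$ is a contraction, and so
$(I-C)^{-1}=\sum_k C^k\geq0$; see~\cite[Section~2]{Azi19}. The reduced costs
are the column sums of this inverse, as in~\cite[Section~4]{GS17}.
Alternatively, one can use a maximum principle, propagating an extreme value
along those paths as in~\cite[Theorem~10.19]{BK08}.

Either variant gives Theorem~\ref{thm:dual}, but the first and third claims of
Theorem~\ref{thm:main} still require the optimality equations and the \lptext\
characterization. The usual treatment of these already relies on a least fixed
point property such as Lemma~\ref{lem:least}; see~\cite[Section~10.6]{BK08}
and~\cite[Section~4]{CQSWWZ25}. Our proof shows that this property suffices,
so the analysis of paths can be dropped altogether. Aptness is used once, just
as it is defined, to choose $\varepsilon$. The same property gives the
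required optimality inequalities in Lemma~\ref{lem:switch}, without
introducing history-dependent schedulers.

No generality is lost with respect to the transience argument. If $\eta$
merely leaves $\maybe$ with positive probability from each state of $\maybe$,
then the proof of Lemma~\ref{lem:perturb} goes through with the probability of
reaching $\states\setminus\maybe$ in place of $p^\eta$. Hence
Theorem~\ref{thm:dual} holds for these schedulers as well.

\medskip
\noindent\textbf{Origin of the ingredients.}~Lemma~\ref{lem:least} is the
textbook minimality of hitting probabilities~\cite[Theorem~1.3.2]{Nor97},
stated for inequalities and with a free choice of $R$. The conclusion of
Lemma~\ref{lem:perturb} amounts to the non-negativity of $(I-C)^{-1}$, which
is classical~\cite{BH64,Azi19}; Etessami, Stewart and
Yannakakis~\cite{ESY12} obtain related statements for polynomial systems with
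a positive least fixed point. The closest antecedent we know for our proof of
that lemma is in Giro's own proof of dual feasibility, which observes that a
state with positive probability must be basic in an optimal solution. We use
the same positivity to perturb $p^\eta$ directly, which removes the need for
an auxiliary \lptext\ problem.

The case $\delta=0$ of Lemma~\ref{lem:switch}(a) says that schedulers
differing in one state are comparable. For discounted \mdptext s this appears
in Mansour and Singh~\cite{MS99}, and it is refined by the line theorem of
Dadashi et al.~\cite{DTLSB19}. The proof of Lemma~\ref{lem:exists} follows
Howard's idea of policy improvement~\cite{How60} for the maximum, and the
usual greedy choice for the minimum. Writing a reduced cost as the cost of an
edge direction, as in Theorem~\ref{thm:dual}, is standard in linear
programming~\cite[Section~3.1]{BT97}.

\end{document}
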